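# On the Sample Complexity of Testing Missing Completely at Random with Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to test whether continuous data are missing completely at random (MCAR). The testable content of this hypothesis is that the laws observed on the different missingness patterns are marginals of one joint law, and departures are measured by the incompatibility index. For every family of patterns and every Hölder exponent $\alpha\in(0,2]$, we determine the minimax exponents for testing compatibility and for estimating the index. First, we prove lower bounds, the main one by embedding a Ruzsa–Szemerédi-type configuration in an arbitrary cyclic family of patterns. We then give an estimator and a test that match these bounds up to a factor $n^{o(1)}$. Both are polynomially faster than the known binning guarantee, for every family of patterns. For three variables observed in pairs, the optimal rate is $n^{-\alpha/(\alpha+2)+o(1)}$ when $\alpha\le1$ and $n^{-\alpha/(2\alpha+1)+o(1)}$ when $1\le\alpha\le2$, whereas estimating the observed densities has rate $n^{-\alpha/(2\alpha+2)}$.

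## 1 Introduction

The compatibility problem asks whether distributions on overlapping sets of variables come from a single joint distribution. Let $\mathbb S$ be a family of $m\ge2$ distinct nonempty subsets of $[d]$, called *patterns*, and let $P=(P_S)_{S\in\mathbb S}$ consist of probability measures on the cubes $[0,1]^S$. The *incompatibility index* of $P$ is
$$
R(P)=1-\max\bigl\{Q([0,1]^d):\ Q\ge0,\ Q_S\le P_S\text{ for all }S\in\mathbb S\bigr\},\tag{1}
$$
where $Q_S$ is the marginal of the measure $Q$ on $S$. The maximum is attained by weak compactness. Thus $R(P)=0$ exactly when $P$ is *compatible*, that is, when some probability measure has the marginals $P_S$.

The problem is basic to learning from incomplete data. If $P_S$ is the law of the records in which exactly the variables in $S$ are observed, then MCAR implies compatibility. Berrett and Samworth (2023) showed that incompatibility is the only departure from MCAR that can be detected, and proposed $R$ as its measure. Two examples illustrate the setting.

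**Example 1.** In a three-form survey (Graham et al., 2006), the questions that are not put to everyone are divided into blocks of sizes $a\ge b\ge c$. Each respondent answers two blocks. Pooling the three samples presupposes that their laws are compatible.

**Example 2.** In a cyclic measurement scheme, only the pairs $\{1,2\},\{2,3\},\dots,\{d,1\}$ are recorded together. Their laws can agree on every shared variable and still be incompatible. For such laws $R$ is the contextual fraction of Abramsky et al. (2017).

**Tests for discrete data.** Fuchs (1982) gave a likelihood-ratio test for incomplete contingency tables. Berrett and Samworth (2023) evaluate $R$ at the empirical distributions and reject above a threshold of order $\sum_S(|\mathcal X_S|/n)^{1/2}$, where $\mathcal X_S$ is the alphabet of $S$ and $n$ is the sample size per pattern. They prove that a refinement is optimal up to logarithms in particular cases, such as three pairs with one binary variable.

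**Tests for continuous data.** Little (1988) works in a Gaussian model, Li and Yu (2015) compare distributions on shared variables, and Bordino and Berrett (2025) test the compatibility of covariance matrices. The closest work is again that of Berrett and Samworth (2023), who bin the data and apply their discrete test. Under a Hölder condition of order $\alpha\le1$, balancing the binning error against their threshold gives the separation rate
$$
n^{-\alpha/(2\alpha+d_{\max})},\qquad d_{\max}=\max_{S\in\mathbb S}|S|.\tag{2}
$$
This is the rate of estimating the observed densities. To our knowledge, the optimal rate has been open for every cyclic family, including three variables observed in pairs.

**Contribution.** We determine the optimal exponents in terms of three integers, defined in Section 2.2. The first, $t$, is the largest overlap of two patterns. The other two refer to the parts of $\mathbb S$ that cannot be decomposed: $s$ is the largest overlap there, and $\kappa$ is the largest number of disjoint paths between two patterns. Put
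$$
\beta_{\rm test}=\max\{2\alpha+t/2,\ 2\alpha+s,\ \alpha+\kappa\},\qquad
\beta_{\rm est}=\max\{2\alpha+t,\ \alpha+\kappa\}.
$$

1. We prove lower bounds $n^{-\alpha/\beta_{\rm test}}e^{-C\sqrt{\log n}}$ for testing and $n^{-\alpha/\beta_{\rm est}}e^{-C\sqrt{\log n}}$ for estimating $R$.
2. We show that a plug-in estimator has error $O(n^{-\alpha/\beta_{\rm est}}\log n)$. Its grid is much finer than density estimation would suggest. The key fact is that nearly optimal dual solutions of (1) lie close to linear spaces of small dimension.
3. We give a test with separation $O(n^{-\alpha/\beta_{\rm test}}\log n)$.

Since $s\le t<d_{\max}$ and $\kappa\le d_{\max}$, both rates improve on (2) by a power of $n$. The table lists some cases.

| Patterns | $(t,s,\kappa)$ | Denominator in (2) | $\beta_{\rm test}=\beta_{\rm est}$ |
|---|---|---|---|
| Example 1 | $(a,a,a+c)$ | $2\alpha+a+b$ | $\alpha+a+\max\{\alpha,c\}$ |
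| Example 2, $d\ge3$ | $(1,1,2)$ | $2\alpha+2$ | $\alpha+1+\max\{\alpha,1\}$ |
| All $(d-1)$-subsets, $d\ge3$ | $(d-2,d-2,d-1)$ | $2\alpha+d-1$ | $\alpha+d-2+\max\{\alpha,1\}$ |

**Organization.** Section 2 sets up the problem. Section 3 contains the lower bounds. Sections 4 and 5 analyze the estimator and the test, and Section 6 lists what remains open.

**Notation.** We write $\mathrm{TV}$ for total variation distance, $x_\pm=\max\{\pm x,0\}$ and $\langle f,\pi\rangle=\int f\,d\pi$. Positive constants $c,C$ may change from line to line. They depend only on $\mathbb S$, the Hölder parameters $\alpha,L$, and the failure probability $\delta$ when one is present. The sample size $n$ is sufficiently large in terms of the same quantities.

## 2 Preliminaries

We define the two minimax problems and the integers that govern them, and then record some properties of $R$.

### 2.1 Minimax formulation

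For $\alpha\le1$, the Hölder norm of $p$ is the larger of $\|p\|_\infty$ and the $\alpha$-Hölder constant of $p$. For $1<\alpha\le2$, it is the largest of $\|p\|_\infty$, $\|\nabla p\|_\infty$ and the $(\alpha-1)$-Hölder constant of $\nabla p$. We use the following interpolation bound, in which $N\ge1$ and $C_d$ depends only on $d$:
$$
\|\nabla^jp\|_\infty\le BN^j\ \ (j=0,1,2)\quad\Longrightarrow\quad p\text{ has Hölder norm at most }C_dBN^\alpha.\tag{3}
$$

Let $\mathcal H$ be the set of families $P$ in which each $P_S$ has a density of Hölder norm at most $L$. Only the observed laws are assumed smooth. We observe $n$ independent samples from each $P_S$, independently across patterns.

**Definition 1.** The *testing radius* $\rho_n$ is the infimum of the $\rho$ for which some test satisfies
$$
\sup_{P\in\mathcal H,\,R(P)=0}\mathbb P(\text{reject})+\sup_{P\in\mathcal H,\,R(P)\ge\rho}\mathbb P(\text{accept})\le\tfrac12 .
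$$
The *estimation radius* $\varepsilon_n$ is the infimum of the $\varepsilon$ for which some estimator satisfies $\mathbb P(|\widehat R-R(P)|>\varepsilon)\le1/4$ for all $P\in\mathcal H$.

Thresholding an estimator shows that $\rho_n\le2\varepsilon_n$.

### 2.2 Prime sets and disjoint paths

Assume that the patterns cover $[d]$ and that $t=\max_{S\ne T}|S\cap T|$ is at least $1$. (If $t=0$, every family is compatible.) Let $G$ be the graph on $[d]$ in which two variables are adjacent when they lie in a common pattern. Paths may consist of one vertex, and disjoint means vertex-disjoint.

**Definition 2.** A *face* is a possibly empty subset of a pattern. The *facets* of $U\subseteq[d]$ are the maximal faces contained in $U$. The set $U$ is *prime* if it is not a face and $G[U\setminus F]$ is connected for every face $F$.

Over all prime sets $U$ and distinct facets $E,E'$ of $U$, let $s$ be the maximum of $|E\cap E'|$, and let $\kappa$ be the maximum number of disjoint $E$–$E'$ paths in $G[U]$. If there is no prime set, put $s=\kappa=0$.

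We call $\mathbb S$ *cyclic* if it has a prime set. A prime set is connected and has at least two facets, so in that case $\kappa\ge s\ge1$. For each facet $E$ of $U$ we fix a pattern $S_E$ with $S_E\cap U=E$.

If $U$ is neither a face nor prime, it *splits*: $U=U_1\cup U_2$ for proper subsets $U_1,U_2$ such that $F=U_1\cap U_2$ is a face and no edge joins $U_1\setminus F$ to $U_2\setminus F$. Every face inside $U$ then lies in $U_1$ or in $U_2$.

**Lemma 2.1.** *Two distinct patterns are joined by at most $\max\{t,\kappa\}$ disjoint paths in $G$.*

*Proof.* A pattern contained in another has at most $t$ elements, so it suffices to treat facets of $[d]$. We prove the bound in $G[U]$ for distinct facets $E,E'$ of any $U$, by induction on $|U|$. It is vacuous for faces and holds by definition for prime sets. Suppose $U$ splits along $F$.

If $E,E'\subseteq U_i$, shortcut each path through the clique $F$ so that it stays in $U_i$, and apply induction. Otherwise we may assume $E\subseteq U_1$ and $E'\subseteq U_2$, so every path meets $F$.

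If $F\not\subseteq E$, the initial segments up to $F$ join $E$, inside $U_1$, to a different facet of $U_1$ containing $F$. Induction applies again. The case $F\not\subseteq E'$ is symmetric. In the remaining case there are at most $|F|\le|E\cap E'|\le t$ paths. ∎

### 2.3 Properties of the incompatibility index

Formula (1) also defines $R$ for other families of sets and for finite alphabets.

**Lemma 2.2.**

(a) $|R(P)-R(P')|\le\sum_S\mathrm{TV}(P_S,P'_S)$.

(b) $R(P)\ge\mathrm{TV}\bigl((P_S)_{S\cap T},(P_T)_{S\cap T}\bigr)$ *for all $S,T$.*

(c) *Applying a Markov kernel independently to every coordinate does not increase $R$.*

(d) *On finite alphabets, $R(P)=\max_f\{1-\sum_S\langle f_S,P_S\rangle\}$. The maximum is over* feasible *$f$, meaning that $0\le f_S\le1$ and $\sum_Sf_S(y_S)\ge1$ for all $y$.*

*Proof.* For (a) we use the scaling step in the rounding procedure of Altschuler et al. (2017), as extended to many marginals by Lin et al. (2022). Start from a measure $Q$ that is optimal for $P'$. For each $S$ in turn, multiply the current $Q$ by the density of $Q_S\wedge P_S$ with respect to $Q_S$. Since $Q_S\le P'_S$ throughout, this removes mass at most $\mathrm{TV}(P_S,P'_S)$. The final measure is admissible for $P$, and symmetry gives (a).

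For (b), both marginals dominate a measure of mass $1-R(P)$. For (c), apply the kernel to an optimal $Q$. Part (d) is linear programming duality, followed by truncating the dual variables at $1$. ∎

## 3 Statistical Hardness

All our lower bounds are reductions from one experiment on signs. The main difficulty is to make two patterns share many coordinates' worth of information. Copying one variable into its neighbor would concentrate an observed law near a diagonal, and a smooth density can put very little mass there. We instead force linear relations among the variables while keeping every observed law spread out.

### 3.1 Signs, paths and rigid codes

In the *sign experiment* with parameter $\theta\in[-1,1]^k$, an observation is a pair $(z,\sigma)$ with $z$ uniform on $[k]$, $\sigma\in\{\pm1\}$ and $\mathbb E[\sigma\mid z]=\theta_z$. The next lemma is a standard moment-matching argument; compare Lepski et al. (1999), Juditsky and Nemirovski (2002) and Aliakbarpour et al. (2019).

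**Lemma 3.1.** *Let $a\in(0,1]$ and $\ell=\lceil\log k\rceil$. There are priors $\Pi_0$ on $[0,a]^k$ and $\Pi_1$ on $[-a,a]^k$ with the following properties as $k\to\infty$, uniformly in $a$.*

(a) *The laws of $\lfloor k/(2a^2)\rfloor$ observations under the two priors are at total variation distance $o(1)$.*

(b) *Under $\Pi_1$, $k^{-1}\sum_z(\theta_z)_-\ge a/(8\ell^2)$ with probability $1-o(1)$.*

(c) *For some $v$, with probability $1-o(1)$, the average $k^{-1}\sum_z|\theta_z|$ is at most $v$ under $\Pi_0$ and at least $v+a/(4\ell^2)$ under $\Pi_1$.*

*Proof.* By the extremal property of the Chebyshev polynomial $T_\ell$, every polynomial $p$ of degree at most $\ell$ satisfies
$$
|p(-\ell^{-2})|\le T_\ell(1+2\ell^{-2})\sup_{[0,1]}|p|\le\cosh(2)\sup_{[0,1]}|p|.
$$
By the Hahn–Banach theorem, evaluation at $-\ell^{-2}$ is represented on these polynomials by a signed measure $\gamma_+-\gamma_-$ on $[0,1]$ of norm at most $4$. So $\gamma_+$ and $\gamma_-+\delta_{-\ell^{-2}}$ have the same moments of orders $0,\dots,\ell$. Normalize them and dilate by $a$ to obtain probability measures $\nu_0,\nu_1$, and let $\Pi_i=\nu_i^{\otimes k}$.

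We have $\int\theta_-\,d\nu_1\ge a/(4\ell^2)$. Since the means agree and $|\theta|=\theta+2\theta_-$, also $\int|\theta|\,d(\nu_1-\nu_0)\ge a/(2\ell^2)$. The averages in (b) and (c) have variance at most $a^2/k$, so Chebyshev's inequality proves both.

For (a), take a Poisson number of observations with mean $k/a^2$. This number exceeds $k/(2a^2)$ with probability $1-o(1)$, and it makes the cells independent. In one cell, the likelihood ratios $\Lambda_\theta$ with respect to $\theta=0$ satisfy $\mathbb E_0[\Lambda_\theta\Lambda_{\theta'}]=\exp(\theta\theta'/a^2)$. Hence
$$
\mathbb E_0\Bigl(\int\Lambda_\theta\,d(\nu_0-\nu_1)\Bigr)^2=\sum_{j>\ell}\frac{\bigl(\int(\theta/a)^j\,d(\nu_0-\nu_1)\bigr)^2}{j!}\le\frac8{(\ell+1)!}.
$$
The distance over all cells is at most $k\sqrt{2/(\ell+1)!}=o(1)$. ∎

We next convert nonnegativity of $\theta$ into compatibility. Fix a prime set $U$ and distinct facets $E,E'$, and put $D=U\setminus E$. For $\vartheta\in[-1,1]$ and $b\in\{0,1\}^U$, define $\chi(b_E)=\prod_{j\in E}(2b_j-1)$ and
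$$
q_\vartheta(b)=2^{-|E|}\Bigl(\mathbf 1\bigl\{b_i=\textstyle\prod_{j\in E}b_j\text{ for all }i\in D\bigr\}+\vartheta\,\chi(b_E)\,\mathbf 1\{b_D=0\}\Bigr).
$$
These weights sum to $1$ and are nonnegative if $\vartheta\ge0$. Their marginal on $E$ is $2^{-|E|}(1+\vartheta\chi)$. Their marginal on a set not containing $E$ does not depend on $\vartheta$.

Fix a smooth probability density $\omega$, compactly supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For $j\in U$, write $x_j=(b_j+u_j)/3$ with $b_j\in\{0,1,2\}$ and $u_j\in(0,1)$. Given $\tau\in(0,1]$, a probability measure $\mu$ on $(0,1)^U$ and a measurable function $\theta(u_E)\in[-1,1]$, consider the signed measure
$$
\tau\,q_{\theta(u_E)}(b)\,\mu(du)+(1-\tau)\,\mathbf 1\{b\equiv2\}\prod_{j\in U}\omega(u_j)\,du,\tag{4}
$$
where $q_\vartheta=0$ outside $\{0,1\}^U$. Let the variables outside $U$ be independent and uniform, and let $P^\theta$ be the resulting family of marginals.

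If $S\not\supseteq E$, then $P^\theta_S=P^0_S$. If $S\supseteq E$, then $S\cap U=E$. In that case $P^\theta_S$ is a probability measure, whose first component is sampled by drawing $u$, then a sign $\sigma$ of mean $\theta(u_E)$, and then $b_E$ uniformly subject to $\chi(b_E)=\sigma$.

**Lemma 3.2.** *If $\theta\ge0$, then $P^\theta$ is compatible. For general $\theta$, suppose there are a measurable function $\theta'$ and sets $\Omega_S$ of full $\mu_{S\cap U}$-measure such that $\theta(u_E)=\theta'(u_{E'})$ whenever $u_{S\cap U}\in\Omega_S$ for all $S$. Then*
$$
R(P^\theta)\ge\tau2^{-|E|}\int\theta_-\,d\mu .
$$

*Proof.* If $\theta\ge0$, then (4) is a probability measure.

For the second claim, apply primality to the faces $\emptyset$, $E$ and $E\setminus\{j\}$. This shows that $G[U]$ and $G[D]$ are connected and that each $j\in E$ has a neighbor in $D$. A pattern meeting $D$ does not contain $E$, so its law is $P^0_S$. Therefore any $Q$ admissible in (1) is concentrated on points with the following properties:

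- either $b\equiv2$, or $b\in\{0,1\}^U$ and $u_{S\cap U}\in\Omega_S$ for all $S$;
- $b$ is constant on $D$, and if that constant is $1$ then $b_E\equiv1$.

Pick $i\in E'\cap D$. The event $A'=\{b_i=1,\ \theta'(u_{E'})<0\}$ depends only on $x_{E'}$. It is $Q$-almost contained in $A=\{b_E\equiv1,\ \theta(u_E)<0\}$, which depends only on $x_E$. So the mass of $Q$ is at most
$$
P^\theta_{S_E}(A)+1-P^\theta_{S_{E'}}(A')=1+\tau2^{-|E|}\Bigl(\int_{\theta<0}(1+\theta)\,d\mu-\mu(\theta<0)\Bigr).\qquad∎
$$

The remaining statements of this subsection assume that $\mathbb S$ is cyclic. They produce a measure $\mu$ under which $E$ and $E'$ share $\kappa$ dimensions of information.

**Lemma 3.3.** *There are a prime set $U$, distinct facets $E,E'$ and $\kappa$ disjoint induced $E$–$E'$ paths in $G[U]$, with total vertex set $W$, such that each path meets $E$ only in its first vertex and $E'$ only in its last, and every pattern contains at most $\kappa$ vertices of $W$.*

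*Proof.* Among all choices of $U,E,E'$ and $\kappa$ disjoint paths, take one that minimizes $|W|$. Shortcutting and truncating show that the paths are induced and meet $E,E'$ as stated. In particular, a face meets a path in at most two vertices, and two such vertices are consecutive.

Suppose a facet $E''$ of $U$ contains more than $\kappa$ vertices of $W$. Then $E''\ne E$, and $E''$ meets more paths twice than it misses. Assign to each missed path its own twice-met path. We build $\kappa$ disjoint $E$–$E''$ paths:

- For each path meeting $E''$, keep the initial segment up to its first vertex in $E''$.
- Follow each missed path to its end. Step inside the clique $E'$ to the end of the assigned path, and follow that path backwards to its second vertex in $E''$.

At least one twice-met path is unassigned, and its final segment is not used. This contradicts the minimality of $|W|$. ∎

Call a quadratic form on $\mathbb R^W$ *local* if each of its monomials $y_vy_{v'}$ has $v,v'$ in a common pattern. The next lemma builds a stress certificate in the sense of Connelly (1982). Its link between disjoint paths and general position is in the spirit of Lovász et al. (1989).

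**Lemma 3.4.** *There are vectors $a_v\in\mathbb Z^\kappa$, $v\in W$, and a local positive semidefinite form $\Phi$ on $\mathbb R^W$ such that*

(a) *the zero set of $\Phi$ is $\{(\xi^\top a_v)_{v\in W}:\xi\in\mathbb R^\kappa\}$;*

(b) *for every pattern $S$, the vectors $a_v$, $v\in S\cap W$, are linearly independent.*

*Proof.* Index the vertices of path $i$ by $(i,0),\dots,(i,\lambda_i)$. Let $I_1=\{i:\lambda_i\ge1\}$ and $I_0=[\kappa]\setminus I_1$. For $y\in\mathbb R^W$ put
$$
x=(y_{i,0})_{i\in I_1},\qquad x'=(y_{i,\lambda_i})_{i\in I_1},\qquad w=(y_{i,0})_{i\in I_0}.
$$
The variables $(x,w)$ belong to $E$, and $(x',w)$ belong to $E'$. Let $H$ be a symmetric $\kappa\times\kappa$ matrix of operator norm less than $1$, and set $A=\mathrm{Id}+H_{I_1I_1}$ and $B=H_{I_1I_0}$. Define
$$
\Phi(y)=\sum_{i\in I_1}\Bigl(\lambda_i\sum_{p=1}^{\lambda_i}(y_{i,p}-y_{i,p-1})^2-(x_i'-x_i)^2\Bigr)+(x'-Ax-Bw)^\top A^{-1}(x'-Ax-Bw).
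$$

Every term is nonnegative, by Cauchy–Schwarz and because $A$ is positive definite. The only possibly nonlocal part of the sum over $i$ is $2x^\top x'$. The last term equals
$$
(x'-Bw)^\top A^{-1}(x'-Bw)+x^\top Ax+2x^\top Bw-2x^\top x' ,
$$
so this part cancels and $\Phi$ is local.

Moreover, $\Phi(y)=0$ exactly when $y$ is an arithmetic progression along each path and $x'=Ax+Bw$. With $\xi=(y_{i,0})_{i\in[\kappa]}$, this is (a) for
$$
a_{(i,p)}=e_i+(p/\lambda_i)He_i\quad(i\in I_1),\qquad a_{(i,0)}=e_i\quad(i\in I_0).
$$

Fix a pattern $S$. Since $|S\cap W|\le\kappa$, there is an injection $\phi$ from the paths that $S$ meets twice to those it misses. Take $H=\sum_i(e_ie_{\phi(i)}^\top+e_{\phi(i)}e_i^\top)$, summed over the twice-met paths. For this $H$, a twice-met path contributes two vectors spanning $e_i,e_{\phi(i)}$, and a once-met path contributes $e_i$. These vectors are independent.

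Hence the Gram determinant of $(a_v)_{v\in S\cap W}$ is a nonzero polynomial in the symmetric matrix $H$. Choose a rational symmetric $H$ of norm less than $1$ at which none of these finitely many polynomials vanishes. Finally, multiply all $a_v$ by a common denominator. ∎

We now apply the sphere argument of Behrend (1946) to Gram matrices. For three pairs, this is essentially the construction of Ruzsa and Szemerédi (1978).

**Proposition 3.5.** *There is a positive integer $C_0$ such that, for every $r\ge1$ and $N=(C_02^r)^r$, there are $\Delta\in[1,e^{Cr}]$ and a code $\mathcal Z\subseteq\{0,\dots,N-1\}^W$ with the following properties.*

(a) *A codeword is determined by its restriction to $E\cap W$, and also by its restriction to $E'\cap W$.*

(b) *If $z$ is uniform on $\mathcal Z$, each value of $z_{S\cap W}$ has probability at most $\Delta N^{-|S\cap W|}$, for every pattern $S$.*

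(c) *If every restriction $y_{S\cap W}$, $S\in\mathbb S$, of a word $y$ extends to a codeword, then $y\in\mathcal Z$.*

*Proof.* As $\Xi$ ranges over $\{0,\dots,2^r-1\}^{r\times\kappa}$, the matrix $\Xi^\top\Xi$ takes at most $g=(r4^r)^{\kappa^2}$ values. Let $\Gamma$ be a most frequent value and put
$$
\mathcal Z=\{(\Xi a_v)_{v\in W}:\ \Xi^\top\Xi=\Gamma\}.
$$
For a suitable $C_0$, each vector $\Xi a_v\in\mathbb Z^r$ takes at most $N$ values, which we label by elements of $\{0,\dots,N-1\}$.

The vectors $a_v$ indexed by $E\cap W$ form a basis, as do those indexed by $E'\cap W$. This proves (a) and gives $|\mathcal Z|\ge2^{r^2\kappa}/g$.

Fixing $z_{S\cap W}$ imposes $p=|S\cap W|$ independent linear equations on each row of $\Xi$. At most $2^{r^2(\kappa-p)}$ matrices remain. So (b) holds with $\Delta=C_0^{r\kappa}g$.

In (c), regard each $y_v$ as a vector in $\mathbb Z^r$. Whenever $v,v'$ share a pattern, $y_v^\top y_{v'}=a_v^\top\Gamma a_{v'}$. Since $\Phi$ is local, the sum of $\Phi$ over the $r$ coordinates of $y$ is the same as for a codeword, namely zero. Each summand therefore vanishes, so $y_v=\Xi'a_v$ for one real matrix $\Xi'$ and all $v$. On $E\cap W$ the word $y$ agrees with a codeword and the $a_v$ form a basis. Thus $\Xi'$ is the matrix of that codeword. ∎

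### 3.2 Main result

**Theorem 3.6.** *There is $L_0$, depending only on $d$, such that for $\alpha\in(0,2]$ and $L\ge L_0$,*
$$
\rho_n\ge c\,n^{-\alpha/(2\alpha+t/2)},\qquad\varepsilon_n\ge c\,n^{-\alpha/(2\alpha+t)}(\log n)^{-2}.
$$
*If $\mathbb S$ is cyclic, then also*
$$
2\varepsilon_n\ge\rho_n\ge\max\Bigl\{c\,n^{-\alpha/(2\alpha+s)}(\log n)^{-2},\ n^{-\alpha/(\alpha+\kappa)}e^{-C\sqrt{\log n}}\Bigr\}.
$$

*Proof.* **Step 1: the terms in $t$.** We use the bump construction of Ingster (1987). Take $S\ne T$ with $F=S\cap T$ of size $t$. Let $\psi\not\equiv0$ be smooth and compactly supported in $(0,1)^F$, with $|\psi|\le1$ and $\int\psi=0$. Divide $[0,1]^F$ into $k=N^t$ equal cubes, and let $\psi_z$ be $\psi$ rescaled in its argument to cube $z$.

Give $S$ the density $1+\sum_z\theta_z\psi_z(x_F)$, where $|\theta_z|\le a=N^{-\alpha}$, and make all other patterns uniform. By (3), this family is in $\mathcal H$ for $L\ge L_0$. By Lemma 2.2(a,b),
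$$
R=\tfrac12\|\psi\|_1\,k^{-1}\sum_z|\theta_z|.
$$
A sample from $S$ can be simulated from an observation $(z,\sigma)$ by drawing $x_F$ in cube $z$ with density proportional to $1+\sigma\psi_z$. With $N=\lceil(2n)^{1/(2\alpha+t)}\rceil$, Lemma 3.1(a,c) gives the bound on $\varepsilon_n$.

For testing, compare $\theta=0$ with independent uniform $\theta_z\in\{\pm a\}$. If $\theta'$ is an independent copy of $\theta$, then for $n$ observations
$$
1+\chi^2=\mathbb E\Bigl(1+k^{-1}\sum_z\theta_z\theta_z'\Bigr)^n\le\exp\Bigl(\frac{n^2a^4}{2k}\Bigr).
$$
With $N=\lceil n^{2/(4\alpha+t)}\rceil$, the total variation distance is at most $\frac12\sqrt{e^{1/2}-1}<\frac12$. Hence $\rho_n\ge ca$.

**Step 2: the term in $s$.** Choose a prime set $U$ and distinct facets with $F=E\cap E'$ of size $s$. In (4), take $\tau=1$ and let $\mu$ have density $\prod_j\omega(u_j)$. Divide $[1/4,3/4]^F$ into $k=N^s$ equal cubes. Let $\psi_z$ now be rescaled copies of a nonzero smooth bump with values in $[0,1]$, one inside each cube, and put
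$$
\theta(u_E)=\sum_z\theta_z\psi_z(u_F),\qquad|\theta_z|\le a=N^{-\alpha}.
$$
Then $P^\theta\in\mathcal H$ by (3). As $\theta$ depends only on $u_F$, Lemma 3.2 applies. The family is compatible when all $\theta_z\ge0$, and in general $R(P^\theta)\ge ck^{-1}\sum_z(\theta_z)_-$.

Each sample can be simulated from at most one observation $(z,\sigma)$. Draw $u\sim\mu$. If $u_F$ lies in one of the cubes, translate it to cube $z$ and keep $\sigma$ with probability $\psi_z(u_F)$. In all other cases use a fair sign. Taking $N=\lceil(2mn)^{1/(2\alpha+s)}\rceil$, Lemma 3.1(a,b) gives $\rho_n\ge ca/\log^2n$.

**Step 3: the term in $\kappa$.** Use Proposition 3.5 with the least $r$ for which $N^{\alpha+\kappa}\ge4mn$. Then $r\le C\sqrt{\log n}$. Successive values of $N$ have ratio at most $e^{Cr}$, so
$$
N\le n^{1/(\alpha+\kappa)}e^{C\sqrt{\log n}},\qquad\Delta\le e^{C\sqrt{\log n}}.
$$
Property (b) for $S_E$ gives $k:=|\mathcal Z|\ge N^\kappa/\Delta\to\infty$.

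To define $\mu$, draw $z$ uniformly from $\mathcal Z$. Given $z$, draw the coordinates independently, with density $N\omega(Nu_v-z_v)$ for $v\in W$ and density $\omega$ for $v\in U\setminus W$.

For $(\theta_z)\in[-1,1]^{\mathcal Z}$, let $\theta(u_E)=\theta_z$ if $(\lfloor Nu_v\rfloor)_{v\in E\cap W}$ is the restriction of the codeword $z$, and let $\theta(u_E)=0$ if there is no such codeword. Define $\theta'$ from $E'$ in the same way. Property (a) makes these functions well defined. Property (c) gives the hypothesis of Lemma 3.2, with $\Omega_S$ the set on which $(\lfloor Nu_v\rfloor)_{v\in S\cap W}$ extends to a codeword.

Set $\tau=N^{-\alpha}/\Delta$. By property (b), the first component of each $P_S^\theta$ has a density that is a sum of disjointly supported smooth bumps, with derivatives of order $j\le2$ bounded by $C_d\tau\Delta N^j$. So $P^\theta\in\mathcal H$ by (3).

Only samples from the first component of (4) depend on $\theta$, and each can be simulated from one observation $(z,\sigma)$. Their number is binomial with mean at most $mn\tau\le k/4$, so it is at most $k/2$ with probability $1-o(1)$. Lemma 3.1(a,b) with $a=1$ and Lemma 3.2 now give
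$$
\rho_n\ge\frac{c\,\tau}{\log^2k}\ge n^{-\alpha/(\alpha+\kappa)}e^{-C\sqrt{\log n}}.\qquad∎
$$

### 3.3 Discussion

The factor $e^{-C\sqrt{\log n}}$ is tied to a long-standing extremal problem. Let $\gamma_NN^2$ be the largest number of triangles in a tripartite graph with parts of size $N$ in which each edge lies in exactly one triangle. For three variables observed in pairs, these triangles form a code with properties (a)–(c) and $\Delta=1/\gamma_N$. Step 3 then gives
$$
\rho_n\ge c\,\gamma_NN^{-\alpha}(\log N)^{-2}\qquad\text{whenever }N^{\alpha+2}\ge12n.
$$
A test with separation $n^{-\alpha/(\alpha+2)}(\log n)^{-3}$ would therefore prove $\gamma_N=O(1/\log N)$. The best bound we know of is $2^{-\Omega(\log^*N)}$ (Fox, 2011).

## 4 Plug-in Estimation on a Fine Grid

This section treats a family $\mathcal E$ of between $2$ and $m$ distinct subsets of $[d]$, with union $U$. The laws $P=(P_E)_{E\in\mathcal E}$ have densities of Hölder norm at most $L$. We assume that two distinct members share at most $s_0$ variables, and are joined by at most $\kappa_0$ disjoint paths in the graph defined by $\mathcal E$. Later $\mathcal E$ will be either $\mathbb S$ or the set of facets of a prime set.

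### 4.1 Algorithmic procedure

For an integer $K\ge1$, let $\varphi_i(x)=(1-|Kx-i|)_+$ for $i=0,\dots,K$. The kernel $\mathsf A_K$ sends $x\in[0,1]$ to $i$ with probability $\varphi_i(x)$. The kernel $\mathsf B_K$ sends $i$ to a point of $[0,1]$ with density proportional to $\varphi_i$. Both act independently on the coordinates of a vector.

> **Algorithm 1:** PlugIn$(\mathcal E,\beta)$
>
> **Step 1.** Let $M=2^J$ satisfy $M\le n^{1/\beta}<2M$.
>
> **Step 2.** Apply $\mathsf A_M$ to every sample, and let $\widehat\pi_E$ be the empirical law of the rounded samples from $P_E$.
>
> **Output:** $R(\widehat\pi)$.

**Comments on the procedure.** The output is the value of a linear program with at most $(M+1)^d$ variables, so for fixed $\mathbb S$ it takes time polynomial in $n$. Apart from the random rounding, which handles $\alpha>1$, it is the binned statistic of Berrett and Samworth (2023). The improvement comes from the choice of $M$ and a sharper analysis.

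Write $\pi_E=\mathsf A_MP_E$ and $q=1-R(P)$. For a feasible $f$ on the grid $\{0,\dots,M\}$, define its *excess*
$$
e(f)=\sum_E\langle f_E,\pi_E\rangle-q .
$$
It is nonnegative by Lemma 2.2(c,d).

### 4.2 Technical lemmas

**Lemma 4.1.** *If $P_E$ has a density $p$ of Hölder norm at most $L$, then $\mathrm{TV}(\mathsf B_K\mathsf A_KP_E,P_E)\le CK^{-\alpha}$.*

*Proof.* The kernel $\mathsf B_K\mathsf A_K$ has a symmetric density. So the density of $\mathsf B_K\mathsf A_KP_E$ at $x$ is $\mathbb E\,p(x')$, where $x'$ is obtained by applying the kernel to $x$. We have $\|x'-x\|_\infty\le2/K$, which settles $\alpha\le1$.

Let $\alpha>1$. On $[1/K,1-1/K]^E$ we have $\mathbb Ex'=x$, and Taylor's formula bounds the error by $CK^{-\alpha}$. The complement has volume at most $2d/K$, and the error there is at most $C/K$. ∎

For $\mathcal G\subseteq\mathcal E$, let $\partial\mathcal G$ be the set of variables that occur both in a member of $\mathcal G$ and in a member of $\mathcal E\setminus\mathcal G$. The next lemma is an uncrossing argument of the kind used by Gomory and Hu (1961).

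**Lemma 4.2.** *For each $E\in\mathcal E$, the family $\mathcal E\setminus\{E\}$ can be partitioned into groups $\mathcal G_i$ with $|\partial\mathcal G_i|\le\kappa_0$.*

*Proof.* Let $T\ne E$. By Menger's theorem, a set $F$ of at most $\kappa_0$ vertices meets all $E$–$T$ paths. Let $V_T$ be the set of vertices reachable from $T\setminus F$ after deleting $F$. Let $\mathcal G$ consist of $T$ and all members meeting $V_T$. Then $E\notin\mathcal G$. Every vertex outside $F$ that lies in a member of $\mathcal G$ is in $V_T$, so $\partial\mathcal G\subseteq F$.

Thus $\mathcal E\setminus\{E\}$ is a union of groups with boundary at most $\kappa_0$. Choose such a cover with the least total size. The function $|\partial\,\cdot|$ is a hypergraph cut function, hence symmetric and submodular, and so
$$
|\partial(\mathcal G\setminus\mathcal G')|+|\partial(\mathcal G'\setminus\mathcal G)|\le|\partial\mathcal G|+|\partial\mathcal G'|.
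$$
If two groups overlapped, one could be replaced by its difference with the other, contradicting minimality. ∎

Fix $E$ and these groups, and put $B_i=\partial\mathcal G_i$. For feasible $f$, let $g_i(y_{B_i})\in[0,m]$ be the minimum of $\sum_{T\in\mathcal G_i}f_T(y_T)$ over the variables outside $B_i$. The variables of $\mathcal G_i$ outside $B_i$ occur in no other member of $\mathcal E$. Hence the minima can be attained simultaneously, and
$$
f_E(y_E)+\sum_ig_i(y_{B_i})\ge1\qquad\text{for all }y.\tag{5}
$$

The following lemma is the core of the upper bound. Blurring an optimal measure at scale $1/K$ changes the dual objective by only $O(K^{-\alpha})$. After blurring, the fine coordinates are conditionally independent, and this limits what a dual solution of small excess can depend on.

**Lemma 4.3.** *For each $E\in\mathcal E$ and $K\in\{1,2,4,\dots,M\}$, there is a linear space $\mathcal W_K$ of functions on $\{0,\dots,M\}^E$, with*
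$$
\dim\mathcal W_K\le CK^{\kappa_0}(M/K)^{s_0},
$$
*such that every feasible $f$ admits $w\in\mathcal W_K$ with*
$$
\|w\|_\infty\le m,\qquad\|f_E-w\|_{L^2(\pi_E)}^2\le C\bigl(e(f)+K^{-\alpha}\bigr).
$$

*Proof.* If $q=0$, take $w=0$. Otherwise let $Q$ be optimal in (1). Draw $X\sim Q/q$, obtain $I$ by applying $\mathsf A_K$ to $X$, and obtain $Y$ by applying $\mathsf A_M\mathsf B_K$ to $I$. Given $I$, the coordinates $Y_j$ are independent. The conditional law of $Y_j$ depends only on $I_j$ and is supported on at most $3M/K$ values.

For $T\in\mathcal E$, put
$$
\zeta_T=q\cdot\mathrm{Law}(Y_T),\qquad\pi_T'=\mathsf A_M\mathsf B_K\mathsf A_KP_T .
$$
Then $\zeta_T\le\pi_T'$, and $\mathrm{TV}(\pi_T',\pi_T)\le CK^{-\alpha}$ by Lemma 4.1.

Define
$$
h_i=\sum_{T\in\mathcal G_i}\mathbb E\bigl[f_T(Y_T)\mid I_{B_i},Y_{B_i}\bigr],\qquad
\widetilde w(y)=1-\sum_i\mathbb E[h_i\mid Y_E=y].
$$
Let $w=(\zeta_E/\pi'_E)\,\widetilde w$ where $\zeta_E>0$, and $w=0$ elsewhere. Clearly $\|w\|_\infty\le m$.

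*Accuracy.* The variable $g_i(Y_{B_i})$ is at most $\sum_{T\in\mathcal G_i}f_T(Y_T)$ and is determined by $Y_{B_i}$. So $h_i\ge g_i(Y_{B_i})$, and (5) gives $f_E\ge\widetilde w$ wherever $\zeta_E>0$. Consequently
$$
\pi_E'\,(f_E-w)=(\pi_E'-\zeta_E)f_E+\zeta_E(f_E-\widetilde w)\ge0
$$
pointwise. Summing over the grid,
$$
\|f_E-w\|_{L^1(\pi_E')}=\langle f_E,\pi_E'\rangle+\sum_{T\ne E}\langle f_T,\zeta_T\rangle-q\le\sum_T\langle f_T,\pi'_T\rangle-q\le e(f)+CK^{-\alpha}.
$$
Since $|f_E-w|\le m+1$ and $\mathrm{TV}(\pi'_E,\pi_E)\le CK^{-\alpha}$, the stated $L^2(\pi_E)$ bound follows.

*Dimension.* Let $T\in\mathcal G_i$. By conditional independence, $\mathbb E[f_T(Y_T)\mid I_{B_i},Y_{B_i}]$ is a function of $(I_{B_i},Y_{B_i\cap T})$. Its conditional expectation given $(I,Y_E)$ is in turn a function of $(I_{B_i},Y_{B_i\cap T\cap E})$. This last vector takes at most $(K+1)^{\kappa_0}(3M/K)^{s_0}$ values.

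Conditioning further on $Y_E$ and multiplying by $\zeta_E/\pi_E'$ is a linear map that does not depend on $f$. Let $\mathcal W_K$ be spanned by the images under this map of all functions of these vectors, over all $T\ne E$. This space includes the image of the constant $1$, so it contains $w$, and it has the stated dimension. ∎

### 4.3 Main results

**Theorem 4.4.** *Let $\alpha\in(0,2]$, $\delta\in(0,1)$ and $\beta\ge\max\{2\alpha+s_0,\alpha+\kappa_0\}$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
|R(\widehat\pi)-R(P)|\le Cn^{-\alpha/\beta}\log n .
$$

*Proof.* Put $\eta=M^{-\alpha}\log n$. It suffices to bound the error by $C\eta$.

**Lower deviation.** Lemmas 2.2(a,c) and 4.1 give $R(\pi)\ge R(\mathsf B_M\pi)\ge R(P)-CM^{-\alpha}$. Evaluating an optimal dual solution for $\pi$ at $\widehat\pi$ and using Chebyshev's inequality gives $R(\widehat\pi)\ge R(\pi)-Cn^{-1/2}$ with probability at least $1-\delta/2$. Also $n^{-1/2}\le M^{-\alpha}$.

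**Upper deviation.** Call a feasible $f$ *minimal* if no entry can be decreased without losing feasibility. An optimal dual solution for $\widehat\pi$ with the least sum of entries is minimal. With $\nu_E=\pi_E-\widehat\pi_E$, it satisfies
$$
R(\widehat\pi)-R(P)=\sum_E\langle f_E,\nu_E\rangle-e(f).\tag{6}
$$
We claim that for each $E$, with probability at least $1-\delta/(2m)$, all minimal $f$ satisfy
$$
\langle f_E,\nu_E\rangle\le C\bigl(\sqrt{e(f)\,\eta}+\eta\bigr).\tag{7}
$$
Inserting (7) into (6) and maximizing over $e(f)\ge0$ gives $R(\widehat\pi)-R(P)\le C\eta$, as required.

**Proof of (7).** All norms without a subscript are in $L^2(\pi_E)$. Let $w_j\in\mathcal W_{2^j}$, $0\le j\le J$, be the approximations of $f_E$ from Lemma 4.3. Put $w_{-1}=0$ and $\mathcal W_{1/2}=\{0\}$. The increment $w_j-w_{j-1}$ lies in $\mathcal V_j=\mathcal W_{2^j}+\mathcal W_{2^{j-1}}$ and has norm at most $C(\sqrt{e(f)}+2^{-j\alpha/2})$.

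Let $Z_j$ be the supremum of $\langle v,\nu_E\rangle$ over $v\in\mathcal V_j$ with $\|v\|\le1$. Expanding in an orthonormal basis gives
$$
\mathbb EZ_j^2\le\frac{\dim\mathcal V_j}n\le\frac{C\,2^{j\kappa_0}(M/2^j)^{s_0}}n\le C\,2^{j\alpha}M^{-2\alpha}.
$$
Both sides of the last inequality are geometric in $j$, so it is enough to check $j=0$ and $j=J$. These cases are $M^{2\alpha+s_0}\le n$ and $M^{\alpha+\kappa_0}\le n$.

By Markov's inequality, with probability at least $1-\delta/(4m)$,
$$
\sum_jZ_j\le CM^{-\alpha/2}\qquad\text{and}\qquad\sum_j2^{-j\alpha/2}Z_j\le C(J+1)M^{-\alpha}.
$$
On this event, summing the increments bounds $\langle w_J,\nu_E\rangle$ by the right side of (7).

It remains to treat $f_E-w_J$. Minimality gives
$$
f_E(y_E)=\max_{y_{U\setminus E}}\Bigl(1-\sum_ig_i(y_{B_i})\Bigr)_+ .
$$
So $f_E$ is an $m$-Lipschitz function, in the supremum norm, of at most $m(M+1)^{\kappa_0}$ numbers in $[0,m]$. The function $w_J$ lies in a supremum-norm ball of radius $m$ in a space of dimension at most $CM^{\kappa_0}$.

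The residuals $f_E-w_J$ therefore have a supremum-norm $1/n$-net whose cardinality has logarithm at most $CM^{\kappa_0}\log n\le Cn\eta$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta/(4m)$, all minimal $f$ satisfy
$$
\langle f_E-w_J,\nu_E\rangle\le C\bigl(\|f_E-w_J\|\sqrt\eta+\eta\bigr).
$$
Since $\|f_E-w_J\|^2\le C(e(f)+M^{-\alpha})$, this proves (7). ∎

**Theorem 4.5.** *For every $\mathbb S$, $\alpha\in(0,2]$ and $L\ge L_0$,*
$$
n^{-\alpha/\beta_{\rm est}}e^{-C\sqrt{\log n}}\le\varepsilon_n\le Cn^{-\alpha/\beta_{\rm est}}\log n .
$$

*Proof.* By Lemma 2.1, Theorem 4.4 applies with $\mathcal E=\mathbb S$, $s_0=t$, $\kappa_0=\max\{t,\kappa\}$ and $\beta=\beta_{\rm est}$. The lower bound is contained in Theorem 3.6. ∎

**Remark 4.6.** Bounding the complexity of one dual potential through the others parallels the argument of Hundrieser et al. (2024) for optimal transport. Alone, it gives fluctuations of order $(M^{\kappa_0}/n)^{1/2}$ up to logarithms, and hence the denominator $2\alpha+\kappa_0$. Lemma 4.3 allows the negative term in (6) to absorb most of these fluctuations, as in localization arguments for fast learning rates (Bartlett et al., 2005).

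## 5 Testing by Decomposition

Testing can be easier than estimation, because an overlap outside the prime sets needs only a two-sample test.

### 5.1 Algorithmic procedure

For a prime set $U$, let $P^U$ be the family of marginals $(P_{S_E})_E$ over the facets $E$ of $U$. Taking marginals does not increase the Hölder norm. Define also
$$
\iota(P)=\max_{S\ne T}\mathrm{TV}\bigl((P_S)_{S\cap T},(P_T)_{S\cap T}\bigr).
$$

> **Algorithm 2:** Testing compatibility
>
> **Input:** $\beta=\beta_{\rm test}$, $\delta=1/(4(m^2+2^d))$, and a constant $C_1$ valid in Theorem 4.4 for all prime sets.
>
> **Step 1.** For every two distinct intersecting patterns, compare their marginals on the intersection by the test of Lemma 5.1.
>
> **Step 2.** For every prime set $U$, run Algorithm 1 on the samples from $P^U$.
>
> **Output:** Reject if a test in Step 1 rejects or a value in Step 2 exceeds $C_1n^{-\alpha/\beta}\log n$.

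### 5.2 Technical lemmas

The first lemma is the known rate for smooth two-sample testing (Arias-Castro et al., 2018).

**Lemma 5.1.** *Let $1\le|F|\le t$ and $\beta\ge2\alpha+t/2$. Given $n$ samples from each of two densities on $[0,1]^F$ of Hölder norm at most $L$, one can distinguish equality from total variation distance at least $Cn^{-\alpha/\beta}$, with error probability at most $\delta$.*

*Proof.* We use the following result of Chan et al. (2014), as stated by Diakonikolas and Kane (2016, Lemma 2.1). For two distributions on $k$ points with $\ell_2$ norms at most $b$, $O(bk/\epsilon^2)$ samples distinguish equality from $\ell_1$ distance greater than $\epsilon$ with probability at least $2/3$.

Apply $\mathsf A_M$ with $M$ as in Algorithm 1. Then $k=(M+1)^{|F|}$ and we may take $b=\sqrt L\,M^{-|F|/2}$. Since $M^{2\alpha+t/2}\le n$, the samples suffice for $\epsilon=CM^{-\alpha}$, including the repetitions needed to reach error $\delta$. By Lemma 4.1, the distance between the original laws exceeds that between the rounded laws by at most $CM^{-\alpha}$. ∎

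The second lemma is a quantitative form of the gluing argument of Vorob'ev (1962). Related reductions appear in Berrett and Samworth (2023).

**Lemma 5.2.** *$R(P)\le m3^d\bigl(\iota(P)+\max_{U\text{ prime}}R(P^U)\bigr)$, where an empty maximum is zero.*

*Proof.* Let $\epsilon$ denote the expression in parentheses. We show by induction on $|U|$ that there is a probability measure $Q$ on $[0,1]^U$ with
$$
\mathrm{TV}\bigl(Q_{S\cap U},(P_S)_{S\cap U}\bigr)\le3^{|U|}\epsilon\qquad\text{for all }S.
$$

If $U$ is a face, take the marginal of a pattern containing it.

If $U$ is prime, add arbitrary mass to an optimal measure for $P^U$ to make it a probability measure. Its facet marginals are within $R(P^U)$ of those in $P^U$. Each $S\cap U$ lies in a facet $E$, and passing from $S_E$ to $S$ costs at most $\iota(P)$.

If $U$ splits along $F$, take the measures $Q^1,Q^2$ for $U_1,U_2$, whose errors are at most $\epsilon'=3^{|U|-1}\epsilon$. As $F$ lies in a pattern, $\mathrm{TV}(Q^1_F,Q^2_F)\le2\epsilon'$. Extend $Q^1$ by the conditional law of $Q^2$ given $x_F$. The resulting marginal on $U_2$ is within $2\epsilon'$ of $Q^2$. Every $S\cap U$ lies in $U_1$ or $U_2$, so the error is at most $3\epsilon'$.

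Finally, take $U=[d]$ and apply Lemma 2.2(a). ∎

### 5.3 Main result

**Theorem 5.3.** *For every $\mathbb S$, $\alpha\in(0,2]$ and $L\ge L_0$,*
$$
n^{-\alpha/\beta_{\rm test}}e^{-C\sqrt{\log n}}\le\rho_n\le Cn^{-\alpha/\beta_{\rm test}}\log n ,
$$
*and Algorithm 2 attains the upper bound.*

*Proof.* Theorem 4.4 applies to each $P^U$ with $s_0=s$ and $\kappa_0=\kappa$. There are at most $m^2+2^d$ subroutine calls, so all their guarantees hold together with probability at least $3/4$. We work on this event.

If $P$ is compatible, then $\iota(P)=0$ and every $R(P^U)=0$, so the algorithm accepts. Conversely, acceptance implies $\iota(P)\le Cn^{-\alpha/\beta}$ and $R(P^U)\le2C_1n^{-\alpha/\beta}\log n$ for all prime $U$. Lemma 5.2 then gives $R(P)\le Cn^{-\alpha/\beta}\log n$. This proves the upper bound, and Theorem 3.6 gives the lower bound. ∎

**Remark 5.4.** If $\beta_{\rm test}$ equals $2\alpha+t/2$ or $2\alpha+s$, Theorem 3.6 matches the upper bound within a factor $O(\log^3n)$. The same holds for estimation when $\beta_{\rm est}=2\alpha+t$.

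## 6 Conclusion

For every fixed family of missingness patterns and every $\alpha\in(0,2]$, the minimax radius for testing MCAR is $n^{-\alpha/\beta_{\rm test}+o(1)}$, and the minimax error for estimating the incompatibility index is $n^{-\alpha/\beta_{\rm est}+o(1)}$. Both tasks are polynomially easier than learning the observed densities.

Several questions remain. The exponents are exact but the lower-order factors are not, and Section 3.3 ties them to the Ruzsa–Szemerédi problem. Our upper bounds stop at $\alpha=2$ because the blurring in Lemma 4.3 must preserve positivity. The test uses $\alpha$ and $L$ to control its size, whereas the test of Berrett and Samworth needs smoothness only for power, and we have not determined the price of removing this dependence. Finally, the compatible families in Step 3 of Theorem 3.6 have highly concentrated joint laws, so a null hypothesis that also requires a smooth joint density may admit a faster rate.
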